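# Parallel and Asynchronous Gibbs Sampling: A Time-Reversal Analysis and Sharp Accuracy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling is often parallelized by letting updates read outdated values. Lock-free (HOGWILD!) Gibbs sampling does this asynchronously, and unadjusted discrete Langevin samplers do it synchronously. Existing guarantees for the asynchronous sampler concern small marginals or Hamming distance under Dobrushin's condition. They leave open whether the joint distribution of all $d$ variables is accurate. We settle this question for positive targets that satisfy approximate tensorization of entropy and have interactions of bounded operator norm. If reads are at most $\tau$ updates old, the bias in KL divergence is $O(\tau^2/d)$, for any alphabet and even when an adaptive adversary chooses the reads. The bound is tight, and $\tau\asymp\sqrt d$ is the worst-case threshold for accuracy in total variation. For oblivious delays on the hypercube a bounded Hessian is enough, which covers high-temperature spin glasses. For parallel Gibbs sampling and the discrete unadjusted Langevin algorithm, we obtain KL error $\varepsilon$ in $O(\sqrt{d/\varepsilon}\log(d/\varepsilon))$ rounds, with a matching lower bound for the former. The proofs run the sampler backward in time and charge what the present state reveals about recent updates to a decrease in KL divergence.

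## 1 Introduction

Gibbs sampling is a basic tool for inference in graphical and energy-based models. It redraws one of $d$ variables at a time from its conditional distribution, so it is sequential by design. A common remedy is to run many updates at once and ignore the conflicts.

One form of this remedy is *asynchronous*. In HOGWILD!-Gibbs, processors share a state and update it without locks [9, 11, 17]. An update may then use values that are up to $\tau$ writes old, where $\tau$ is typically comparable to the number of processors. The other form is *synchronous*. Discrete Langevin samplers [18, 20] compute all conditionals at the current state and then move each coordinate independently with probability of order $h$. Neither form preserves the target distribution.

The theory of the asynchronous sampler has two limitations. (1) **(Weak metrics)** De Sa, Olukotun and Ré [9] bound the bias of events involving $m$ variables by $O(m\tau/d)$. Daskalakis, Dikkala and Jayanti [8] couple the sampler with sequential Gibbs sampling at expected Hamming distance $O(\tau\log d)$. Neither bound controls total variation on all $d$ variables, even for constant $\tau$. (2) **(Weak interactions)** Both analyses assume Dobrushin's condition. This excludes rapidly mixing targets such as the high-temperature Sherrington–Kirkpatrick (SK) model.

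*Question 1: Does asynchronous Gibbs sampling get the whole joint distribution right, and how much delay can it tolerate?*

For synchronous samplers, the closest result we know is that of Dai Pra, Scoppola and Scoppola [7]. For Ising models under a Dobrushin condition, they study a parallel chain that coincides with the discrete unadjusted Langevin algorithm (DULA) of [20]. They show that its stationary law approaches the target in total variation when $dh^2\to0$. Their proof uses a formula for that stationary law which is special to pairwise interactions.

*Question 2: Do a functional inequality and smoothness suffice for synchronous samplers, as they do for Langevin sampling in $\mathbb R^d$ [19]? How many rounds are needed?*

We answer both questions, with sharp dependence on $d$.

### 1.1 Our Contributions

**Time-Reversal Analysis:** Comparing trajectories with those of the sequential sampler gives a bias of order $\tau$, which is not small. We show that outdated reads affect the law of the current state only insofar as that state reveals which coordinates were recently updated. This information is bounded by the recent decrease in KL divergence plus a term of order $\tau^2/d$, and the decreases telescope.

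**Sharp Threshold for Asynchronous Gibbs Sampling:** The KL bias is $O(\tau^2/d)$, independently of the alphabet size and of external fields. The convergence rate is within a factor of two of the rate that the same functional inequality gives for sequential sampling. The bias vanishes when $\tau=o(\sqrt d)$. When $\tau/\sqrt d\to\infty$, the total variation error can tend to one.

**Guarantees for Synchronous Samplers:** Parallel Gibbs sampling and DULA have KL bias $O(dh^2)$. This requires neither pairwise interactions nor Dobrushin's condition. For parallel Gibbs sampling with a constant step size, the resulting number of rounds is optimal, including its logarithm.

| Sampler | Target | Metric | Bias | Reference |
|---|---|---|---|---|
| Asynchronous | Dobrushin | TV on $m$ variables | $O(m\tau/d)$ | [9] |
| Asynchronous | Dobrushin | Hamming coupling | $O(\tau\log d)$ | [8] |
| Asynchronous, adversarial | Assumptions 1, 2 | joint KL | $\Theta(\tau^2/d)$ | Theorems 2, 4 |
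| Asynchronous, oblivious | Assumptions 1, 3 | joint KL | $\Theta(\tau^2/d)$ | Theorems 2, 4 |
| DULA | Ising, Dobrushin | stationary TV | $o(1)$ if $dh^2\to0$ | [7] |
| DULA | Assumptions 1, 3, bounded gradient | joint KL | $O(dh^2)$ | Theorem 3 |
| Parallel Gibbs | Assumption 1, and 2 or 3 | joint KL | $\Theta(dh^2)$ | Theorems 3, 4 |

*Table 1: Worst-case bias, with the constants in the assumptions held fixed. Our assumptions and Dobrushin's condition are not nested, since the latter allows some hard constraints.*

### 1.2 Related Works

**Discrete Samplers:** Zhang, Liu and Liu [20] bound the bias of DULA for log-quadratic targets in terms of the partition function. Bach and Saremi [3] prove Wasserstein bounds for related samplers under contraction conditions. Algorithms that add coordination, rejection steps or localization can be as fast as those studied here, or faster [5, 12, 14]. Our subject is the accuracy of the uncorrected samplers.

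**Entropy Methods:** Our bounds have the form introduced by Vempala and Wibisono [19]. The idea of gaining an order by conditioning an outdated drift on the present state appears in Mou et al. [16], who use Gaussian integration by parts. Liang et al. [13, Theorem 1] bound the KL divergence between jump processes by their accumulated rate mismatch, and the forward half of our Theorem 1(b) is a discrete-time counterpart. Computing a path entropy in both time directions goes back to Föllmer [10]. Our removal of overly predictable updates is in the spirit of Marton's coupling method [15].

## 2 Preliminaries of Parallel Gibbs Samplers

### 2.1 Random-Scan Processes

Let $\pi$ be a strictly positive distribution on $[S]^d$. Write $\pi_i(\cdot|x)$ for the conditional law of coordinate $i$ given the other coordinates $x^{-i}$.

A *random-scan process* $(X_t)$ is adapted to a filtration $(\mathcal F_t)$ that contains its history. At time $t$ there are $\mathcal F_t$-measurable distributions $Q_{t,1},\dots,Q_{t,d}$ on $[S]$. A site $I_t$ is drawn uniformly from $[d]$, independently of $\mathcal F_t$. Then $X_{t+1}$ is obtained by redrawing coordinate $I_t$ from $Q_{t,I_t}$ with fresh randomness.

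### 2.2 The Asynchronous Sampler

As in [8, 9], time counts writes and the written site is uniform. *Asynchronous Gibbs sampling with delay $\tau$* is the random-scan process with
$$Q_{t,i}=\pi_i(\cdot|Y_{t,i}),\qquad Y_{t,i}^j\in\{X_s^j:(t-\tau)_+\le s\le t\}\quad\text{for all }j.$$
We call $Y_{t,i}$ a *view* and consider two ways of choosing it.

**Adversarial reads:** The views are arbitrary $\mathcal F_t$-measurable choices. They may depend on the history and on the site being updated.

**Oblivious reads:** $Y_{t,i}^j=X^j_{r(t,j)}$ for deterministic read times $r(t,j)$. Random read times that are independent of the initial state, sites and draws are also covered, by conditioning and convexity of KL divergence.

### 2.3 The Synchronous Samplers

**Parallel Gibbs sampling:** In a round starting from $x$, each site $i$ is independently selected with probability $h$ and, if selected, redrawn from $\pi_i(\cdot|x)$. This is the Euler discretization of continuous-time Glauber dynamics.

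**DULA:** On $\{\pm1\}^d$, let $f$ be the multilinear extension of $\log\pi$. In a round starting from $x$, each site $i$ flips independently with probability $\alpha(x^i,\partial_if(x))$, where
$$\alpha(\xi,z)=\frac{he^{-\xi z}}{1+he^{-\xi z}}.$$
This is the sampler of [20] with step size $2/\log(1/h)$.

### 2.4 Key Notations

Write $H_t=\mathrm{KL}(\mathrm{law}(X_t)\|\pi)$. For $g:[S]\to\mathbb R$, let $\operatorname{osc}(g)=\max g-\min g$. For a distribution $\nu$ on $[S]$, let $\nu_g\propto\nu e^g$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $\mathbf 1_W$ for the indicator vector of $W\subseteq[d]$.

The parameter $L\ge1$ is defined in Section 3.2. The constants $A,B,C,1/c$, and those hidden by $\lesssim$, are at most $e^{O(L)}$ and depend on nothing else.

## 3 Main Convergence Results

### 3.1 Entropy Inequalities for General Random-Scan Processes

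**Assumption 1 (Approximate Tensorization).** For some $\rho\in(0,1]$ and every distribution $p$ on $[S]^d$,
$$\rho\,\mathrm{KL}(p\|\pi)\le\sum_{i=1}^d\mathbb E_{x\sim p}\,\mathrm{KL}\big(p_i(\cdot|x)\|\pi_i(\cdot|x)\big).$$

This is a standard route to $O(d\log d)$ mixing of sequential Gibbs sampling. It holds with $\rho$ independent of $d$ for weakly dependent systems [4] and for bounded-degree Ising models in the uniqueness regime [6]. It also holds, with high probability over the disorder, for SK and mixed $p$-spin models at high temperature [1, 2, 12].

Fix reference kernels $K_i(\cdot|x)$ such that redrawing coordinate $i$ from $K_i$ preserves $\pi$. Except in the analysis of DULA, $K_i=\pi_i$. Define the *path error* and the *marginal error* by
$$a_t=\frac1d\sum_i\mathbb E\,\mathrm{KL}\big(Q_{t,i}\|K_i(\cdot|X_t)\big),\qquad 
e_t=\frac1d\sum_i\mathbb E\,\mathrm{KL}\big(\mathbb E[Q_{t,i}|X_t]\,\|\,\pi_i(\cdot|X_t)\big).$$

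For a window $[\sigma,t]$, let $\mathcal G_s$ be generated by $(X_s,I_s,X_{s+1},\dots,I_{t-1},X_t)$. Let $u_s$ be the conditional law of $I_s$ given $\mathcal G_{s+1}$, and set
$$\kappa_{\sigma,t}=\sum_{s=\sigma}^{t-1}\mathbb E\,\mathrm{KL}(u_s\|\mathrm{Unif}[d]).$$
This measures how predictable the updated sites are when the process is watched backward.

**Theorem 1.** *Every random-scan process satisfies the following.*

*(a) Under Assumption 1, $H_{t+1}\le(1-\rho/d)H_t+e_t$.*

*(b) For all $\sigma\le t$, $\ \kappa_{\sigma,t}\le H_\sigma-H_t+\sum_{s=\sigma}^{t-1}a_s$.*

The process need not be Markov, which is what allows adaptive delays. The proof is in Appendix A.

### 3.2 Accuracy of Asynchronous Gibbs Sampling

We use one of two smoothness conditions. Define
$$J_{ij}=\max_{x^{-j}=y^{-j}}\operatorname{osc}\big(\log\pi_i(\cdot|y)-\log\pi_i(\cdot|x)\big).$$

**Assumption 2 (Bounded Interactions).** $\|J\|\le L$.

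**Assumption 3 (Bounded Hessian).** The state space is $\{\pm1\}^d$, and $4\|\nabla^2f(x)\|\le L$ for all $x\in\{\pm1\}^d$.

Neither condition requires $L$ to be small or restricts external fields. The matrix $J$ is symmetric, so Assumption 2 holds for Markov random fields with bounded total interaction at each site. For an Ising model with coupling matrix $\Theta$, Assumption 2 bounds the norm of $(|\Theta_{ij}|)$, whereas Assumption 3 bounds the norm of $\Theta$ itself. In the SK model these have orders $\sqrt d$ and $1$.

**Theorem 2.** *Suppose that Assumption 1 holds, together with one of the following:*

*(i) Assumption 2, with adversarial reads;*

*(ii) Assumption 3, with oblivious reads.*

*If $\tau\le cd$, then for every initial law and every $t$,*
$$H_t\le2e^{-\rho t/(2d)}H_0+\frac{C\tau^2}{\rho d}.$$
*In particular, for $\varepsilon\le1$ and $\tau\le c\sqrt{\rho\varepsilon d}$, we have $H_t\le\varepsilon$ whenever $t\ge(2d/\rho)\log(4H_0/\varepsilon)$.*

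No warm start is needed, since $H_0\le\log(1/\min_x\pi(x))$. By Pinsker's inequality, the long-run bias of every event is $O(\tau/\sqrt{\rho d})$. Section 4 sketches the proof and Appendix B gives it in full.

### 3.3 Convergence Guarantees for Parallel Gibbs Sampling and DULA

**Theorem 3.** *Suppose that Assumption 1 holds. Consider either parallel Gibbs sampling under Assumption 2 or 3, or DULA under Assumption 3 and $\max_{i,x}|\partial_if(x)|\le L$. If $1/d\le h\le c$, the law $\mu_k$ after $k$ rounds satisfies*
$$\mathrm{KL}(\mu_k\|\pi)\le e^{-c\rho hk}\,\mathrm{KL}(\mu_0\|\pi)+\frac{Cdh^2}{\rho}.$$

For $2C/(\rho d)\le\varepsilon\le1$ and $d$ larger than a constant, take $h=\sqrt{\rho\varepsilon/(2Cd)}$. The KL error is then at most $\varepsilon$ after
$$O\Big(\rho^{-3/2}\sqrt{d/\varepsilon}\,\log\big(2\,\mathrm{KL}(\mu_0\|\pi)/\varepsilon\big)\Big)$$
rounds. On the hypercube, a round costs one evaluation of $\nabla f$. The proof is in Appendix C.

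### 3.4 Matching Lower Bounds

**Theorem 4.** *For every even $d$, there is an Ising model satisfying Assumptions 1–3 with absolute constants for which the following hold from the uniform initialization.*

*(a) For every $h\in(0,1]$ and $k$, parallel Gibbs sampling satisfies*
$$\mathrm{KL}(\mu_k\|\pi)\ge dh^2/128,\qquad \mathrm{TV}(\mu_k,\pi)\ge1-2e^{-dh^2/512}.$$
*If $d/\varepsilon$ exceeds an absolute constant, KL error $\varepsilon$ requires $k=\Omega(\sqrt{d/\varepsilon}\log(d/\varepsilon))$ for every $h$.*

*(b) For $2\le\tau\le d/4$, some oblivious schedule with delay $\tau$ has $H_t\ge\tau^2/(2000d)$ at every multiple $t$ of $\tau$.*

*(c) If $\tau\le d$ and $\tau/\sqrt d\to\infty$, some randomized oblivious schedule, organized in rounds of at most $\tau$ writes, has total variation error $1-o(1)$ after any polynomial number of rounds.*

The proof is in Appendix D.

## 4 Proof Sketch of Theorem 2

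**Comparison with coupling approaches:** The analyses in [8, 9] run the asynchronous and sequential samplers side by side. An update can disagree with probability of order $\tau/d$, and a disagreement lasts for order $d$ steps. The two states therefore differ at about $\tau$ sites, even when their laws are close. We compare the laws directly.

**Step 1: Separating predictable updates (Lemma 1).** Reveal the last $\tau$ updates backward from $X_t$. Whenever a site has conditional probability above $8/d$, mark the excess as exceptional. The expected number of exceptional updates is at most $\kappa=\kappa_{t-\tau,t}$. The other updates change the conditionals by a martingale with variance $O(\tau/d)$ per site, plus a drift of total squared norm $O(\tau^2/d)$.

**Step 2: Averaging out the martingale (Lemma 2).** A centered perturbation with variance $v$ changes an averaged conditional by $O(v)$, and so contributes $O(v^2)$ to KL divergence. This gives $e_t\lesssim(\tau^2/d+\kappa)/d$.

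**Step 3: Solving a delayed recursion (Lemma 3).** Theorem 1 now yields
$$H_{t+1}\le\Big(1-\frac\rho d\Big)H_t+\frac Ad(H_{t-\tau}-H_t)+\frac{B\tau^2}{d^2}.$$
The middle term telescopes, so $A$ does not have to be smaller than $\rho$. This is why no Dobrushin-type smallness is required.

## 5 Conclusion

For smooth positive targets with approximate tensorization, lock-free Gibbs sampling is accurate on the whole joint distribution for delays $o(\sqrt d)$, and this range cannot be enlarged in general. The same argument gives $\tilde O(\sqrt{d/\varepsilon})$ rounds for two discrete Langevin samplers. Our lower bounds concern $d$, $\tau$, $h$ and $\varepsilon$. We have not determined the optimal dependence on $\rho$ and $L$.

## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. STOC, 2022.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA, 2024.

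[3] F. Bach, S. Saremi. Sampling binary data by denoising through score functions. 2025.

[4] P. Caputo, G. Menz, P. Tetali. Approximate tensorization of entropy at high temperature. Ann. Fac. Sci. Toulouse, 2015.

[5] X. Chen, H. Liu, Y. Yin, X. Zhang. Efficient parallel Ising samplers via localization schemes. 2025.

[6] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC, 2021.

[7] P. Dai Pra, B. Scoppola, E. Scoppola. Sampling from a Gibbs measure with pair interaction by means of PCA. J. Stat. Phys., 2012.

[8] C. Daskalakis, N. Dikkala, S. Jayanti. HOGWILD!-Gibbs can be PanAccurate. NeurIPS, 2018.

[9] C. De Sa, K. Olukotun, C. Ré. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. ICML, 2016.

[10] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In Stochastic Differential Systems, 1985.

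[11] M. Johnson, J. Saunderson, A. Willsky. Analyzing Hogwild parallel Gaussian Gibbs sampling. NeurIPS, 2013.

[12] H. Lee. Parallelising Glauber dynamics. RANDOM, 2024.

[13] Y. Liang, Y. Liang, L. Lai, N. Shroff. Discrete diffusion models: novel analysis and new sampler guarantees. NeurIPS, 2025.

[14] H. Liu, Y. Yin. Simple parallel algorithms for single-site dynamics. STOC, 2022.

[15] K. Marton. A measure concentration inequality for contracting Markov chains. Geom. Funct. Anal., 1996.

[16] W. Mou, N. Flammarion, M. Wainwright, P. Bartlett. Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. Bernoulli, 2022.

[17] A. Smola, S. Narayanamurthy. An architecture for parallel topic models. VLDB, 2010.

[18] H. Sun, H. Dai, B. Dai, H. Zhou, D. Schuurmans. Discrete Langevin samplers via Wasserstein gradient flow. AISTATS, 2023.

[19] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

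[20] R. Zhang, X. Liu, Q. Liu. A Langevin-like sampler for discrete distributions. ICML, 2022.

# Appendix

## A Proof of Theorem 1

**Part (a).** Let $p$ be the law of $X_t$. Given $I_t=i$, the coordinates other than $i$ of $X_{t+1}$ have law $p^{-i}$, and coordinate $i$ has conditional law $\mathbb E[Q_{t,i}|X_t^{-i}]$. Convexity and the chain rule give
$$H_{t+1}\le\frac1d\sum_i\Big[\mathrm{KL}(p^{-i}\|\pi^{-i})+\mathbb E\,\mathrm{KL}\big(\mathbb E[Q_{t,i}|X_t^{-i}]\,\|\,\pi_i(\cdot|X_t)\big)\Big].$$
The first term in brackets equals $H_t-\mathbb E\,\mathrm{KL}(p_i(\cdot|X_t)\|\pi_i(\cdot|X_t))$. By Assumption 1, its average is at most $(1-\rho/d)H_t$. Since $\pi_i(\cdot|X_t)$ depends only on $X_t^{-i}$, convexity bounds the average of the second term by $e_t$.

**Part (b).** Let $P$ be the law of $(X_\sigma,I_\sigma,\dots,I_{t-1},X_t)$. Let $P^*$ be the corresponding law for the chain that starts from $\pi$ and uses the kernels $K_i$. The chain rule in forward order and convexity give
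$$\mathrm{KL}(P\|P^*)\le H_\sigma+\sum_{s=\sigma}^{t-1}a_s.$$
Under $P^*$, the state $X_{s+1}$ has law $\pi$ whatever the value of $I_s$. By the Markov property, $I_s$ is then uniform given $\mathcal G_{s+1}$. Apply the chain rule in the order $X_t,I_{t-1},X_{t-1},\dots,I_\sigma,X_\sigma$. Dropping the nonnegative terms for $X_{t-1},\dots,X_\sigma$ gives $\mathrm{KL}(P\|P^*)\ge H_t+\kappa_{\sigma,t}$. ∎

## B Proof of Theorem 2

We use the elementary bound
$$\mathrm{KL}(\nu_g\|\nu)=\int_0^1\lambda\operatorname{Var}_{\nu_{\lambda g}}(g)\,d\lambda\le\operatorname{osc}(g)^2/8.\tag{1}$$

### B.1 Step 1: Separating predictable updates

**Lemma 1.** *Consider any random-scan process and a window $[\sigma,t]$ of length $\ell=t-\sigma$. Let the views $Y_{t,i}$ be read from this window, as in case (i) or (ii) of Theorem 2. Put $g_i=\log\pi_i(\cdot|Y_{t,i})-\log\pi_i(\cdot|X_t)$. Then*
$$\sum_i\operatorname{osc}(g_i)^2\le L^2\ell.\tag{2}$$
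*Moreover, on an extended probability space there are random variables $M_i$ and $R_i\ge0$ such that:*

1. *$\operatorname{osc}(g_i)\le|M_i|+R_i$ and $\operatorname{osc}(\mathbb E[g_i|X_t])\le\mathbb E[R_i|X_t]$.*
2. *Given $X_t$, the variable $M_i$ is a sum of $\ell$ martingale differences, each bounded by $2L$ and with conditional variance at most $8L^2/d$.*
3. *$\sum_i\mathbb ER_i^2\le128L^2\ell^2/d+2L^2\kappa_{\sigma,t}$.*

*Proof.* See Appendix E.1.

### B.2 Step 2: Averaging out the martingale

**Lemma 2.** *Let $\nu$ be a positive distribution on $[S]$. Let $M$ be a sum of $\ell$ martingale differences, each bounded by $2L$ and with conditional variance at most $v/\ell$. Suppose that a random function $g$ and a random variable $R\ge0$ satisfy $\operatorname{osc}(g)\le|M|+R$ and $\operatorname{osc}(\mathbb Eg)\le\mathbb ER$. Then*
$$\mathrm{KL}(\mathbb E\nu_g\|\nu)\lesssim v^2+\mathbb ER^2.$$

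*Proof.* See Appendix E.2.

Condition on $X_t$ and take $\nu=\pi_i(\cdot|X_t)$, so that $Q_{t,i}=\nu_{g_i}$. Apply Lemma 2 with $v=8L^2\ell/d$, and average over $X_t$ and $i$. Together with (1) and Lemma 1, this gives a constant $A\ge1$ such that
$$a_t\le\frac{L^2\ell}{8d},\qquad e_t\le\frac Ad\Big(\frac{\ell^2}d+\kappa_{\sigma,t}\Big).\tag{3}$$

### B.3 Step 3: Solving a delayed recursion

Take $\sigma=(t-\tau)_+$, and set $H_s=H_0$ for $s<0$. Theorem 1(b) and (3) give $\kappa_{\sigma,t}\le H_{t-\tau}-H_t+L^2\tau^2/(8d)$. With $B=A(1+L^2/8)$, Theorem 1(a) then gives
$$H_{t+1}\le\Big(1-\frac\rho d\Big)H_t+\frac Ad(H_{t-\tau}-H_t)+\frac{B\tau^2}{d^2}.\tag{4}$$

**Lemma 3.** *If $\tau\le d/(2A)$, every nonnegative sequence satisfying (4), with $H_s=H_0$ for $s<0$, obeys*
$$H_t\le2e^{-\rho t/(2d)}H_0+2B\tau^2/(\rho d).$$

*Proof.* See Appendix E.3.

This proves Theorem 2. ∎

## C Proof of Theorem 3

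### C.1 Step 1: Parallel Gibbs sampling

Let $\eta=-\log(1-h)\in[h,2h]$, and draw $N\sim\mathrm{Pois}(d\eta)$ independently. Starting from $X_0\sim\mu_k$, perform $N$ random-scan steps with $Q_{s,i}=\pi_i(\cdot|X_0)$. The sites are visited independently, each with probability $1-e^{-\eta}=h$. Hence $X_N\sim\mu_{k+1}$.

The reads are oblivious, and step $s$ has window $[0,s]$. By (3) and Theorem 1,
$$H_{s+1}\le\Big(1-\frac{\rho+A}d\Big)H_s+\frac AdH_0+\frac{Bs^2}{d^2}.\tag{5}$$
Since $1/d\le h\le c$, a small enough $c$ ensures that $\beta:=(\rho+A)/d\le1$ and $(\rho+A)\eta\le1$. Iterating (5) gives, for each fixed $n$,
$$H_n\le\Big[1-\frac{\rho}{\rho+A}\big(1-(1-\beta)^n\big)\Big]H_0+\frac{Bn^3}{d^2}.$$
We have $\mathbb E(1-\beta)^N=e^{-(\rho+A)\eta}\le1-(\rho+A)\eta/2$. Since $d\eta\ge1$, we also have $\mathbb EN^3\le5(d\eta)^3$. Averaging over $N$ and using convexity,
$$\mathrm{KL}(\mu_{k+1}\|\pi)\le(1-\rho\eta/2)\,\mathrm{KL}(\mu_k\|\pi)+5Bd\eta^3.$$
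Iterating over rounds proves the claim.

### C.2 Step 2: Representing DULA as a random-scan process

Now set $\eta=4e^Lh$. For $|z|\le L$, define
$$\bar\alpha(z)=\alpha(1,z)+\alpha(-1,z),\qquad 
\varphi(\xi,z)=\frac{\alpha(\xi,z)}{\eta}\cdot\frac{-\log(1-\bar\alpha(z))}{\bar\alpha(z)},\qquad 
\varphi^\circ(\xi,z)=\tfrac14e^{-L-\xi z}.$$
Then $\varphi=\varphi^\circ\cdot(1+O(he^L))$. For small $c$, both $\varphi$ and $\varphi^\circ$ lie in $[2\gamma,1/2]$, where $\gamma=e^{-2L}/16$.

Run a two-state chain with flip rates $\varphi(\pm1,z)$ for time $\eta$. It moves from $\xi$ to $-\xi$ with probability
$$\frac{\varphi(\xi,z)}{\varphi(1,z)+\varphi(-1,z)}\Big(1-e^{-\eta(\varphi(1,z)+\varphi(-1,z))}\Big)=\alpha(\xi,z).$$
A round of DULA therefore has exactly the law of $\mathrm{Pois}(d\eta)$ random-scan steps in which the selected site $i$ flips with probability $\varphi(X_s^i,\partial_if(X_0))$.

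Let $K_i$ flip site $i$ with probability $\varphi^\circ(x^i,\partial_if(x))$. It is reversible for $\pi$, because $\pi_i(a|x)\propto e^{a\partial_if(x)}$ and $\partial_if$ does not depend on $x^i$.

### C.3 Step 3: Bounding the errors of DULA

Put $\delta_i=\partial_if(X_0)-\partial_if(X_s)$, so that $|\delta_i|\le2L$. Apply Lemma 1(ii) with view $X_0$, for which $\operatorname{osc}(g_i)=2|\delta_i|$. For Bernoulli laws with parameters in $[\gamma,1-\gamma]$, KL divergence is $\lesssim$ the squared difference of the parameters. Thus (2) gives $a_s\lesssim h^2+s/d$. Theorem 1(b) and $sh^2\le s^2/d+dh^2$ then give
$$\kappa_{0,s}\le H_0-H_s+C(s^2/d+dh^2).\tag{6}$$

Let $\bar Q_i=\mathbb E[Q_{s,i}|X_s]$, and let $\Delta_i$ be the difference between the flip probabilities of $\bar Q_i$ and $K_i(\cdot|X_s)$. Taylor expansion gives
$$|\Delta_i|\lesssim h+|\mathbb E[\delta_i|X_s]|+\mathbb E[\delta_i^2|X_s].$$
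Since $|\delta_i|\le\max(|M_i|,R_i)$ and $|\delta_i|\le2L$, we have $\delta_i^2\le M_i^2+2LR_i$. Hence $|\Delta_i|\lesssim h+s/d+\mathbb E[R_i|X_s]$, and
$$\sum_i\mathbb E\Delta_i^2\lesssim dh^2+s^2/d+\kappa_{0,s}.\tag{7}$$

Write $\bar Q_i=\gamma\pi_i+(1-\gamma)Q_i'$ and $K_i=\gamma\pi_i+(1-\gamma)K_i'$. Both residual kernels give each symbol probability at least $\gamma$, and $K_i'$ preserves $\pi$. By data processing and the chain rule, updating $X_s$ with $Q_i'$ produces a law whose divergence from $\pi$ is at most
$$H_s+\mathbb E\,\mathrm{KL}(Q_i'\|K_i')\le H_s+C\,\mathbb E\Delta_i^2.$$
Updating with $\pi_i$ gives divergence at most $(1-\rho/d)H_s$ on average over $i$. Convexity, (6) and (7) therefore give, with new constants $A$ and $B$,
$$H_{s+1}\le\Big(1-\frac{\gamma\rho+A}d\Big)H_s+\frac AdH_0+B\Big(\frac{s^2}{d^2}+h^2\Big).$$
This is (5) with $\gamma\rho$ in place of $\rho$ and an extra $Bh^2$ per step. Since $h\le\eta$, the calculation in Step 1 yields
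$$\mathrm{KL}(\mu_{k+1}\|\pi)\le(1-\gamma\rho\eta/2)\,\mathrm{KL}(\mu_k\|\pi)+6Bd\eta^3.$$
Iterating completes the proof. ∎

## D Proof of Theorem 4

Let $\pi(x)\propto\exp(\beta\sum_{m\le d/2}x^{2m-1}x^{2m})$, with $\theta:=\tanh\beta=1/2$. Assumptions 2 and 3 hold with $L=4\beta$. Each pair is a bounded perturbation of a product measure, so it satisfies Assumption 1 with an absolute constant by the Holley–Stroock comparison. Tensorization of entropy over the independent pairs gives the same constant for $\pi$.

Consider rounds in which a random set of sites, chosen independently of the state, is redrawn from the conditionals at the start of the round. Let $q_0,q_1,q_2$ be the probabilities that zero, one or both sites of a given pair are selected. Let $m_k$ be the expected product of the two spins after $k$ rounds. Then $m_0=0$ and
$$m_{k+1}=(q_0+\theta^2q_2)m_k+\theta q_1.$$
So $m_k$ never exceeds the fixed point $\theta q_1/(q_1+(1-\theta^2)q_2)$. The gap $G_k=\theta-m_k$ also satisfies $G_{k+1}=q_0G_k+q_2(\theta-\theta^2m_k)\ge q_0G_k$. Therefore
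$$G_k\ge\max\Big\{\frac{3q_2}{8(q_1+q_2)},\ \frac{q_0^k}2\Big\}.\tag{8}$$
Because $\pi$ is a product over pairs, the joint divergence is at least the sum of the divergences of the pairs. Pinsker's inequality, applied to the product of the spins in each pair, gives
$$\mathrm{KL}(\mu_k\|\pi)\ge dG_k^2/4.\tag{9}$$

**Part (a).** Here $q_0=(1-h)^2$, $q_2=h^2$ and $q_1+q_2\le2h$. Thus $G_k\ge3h/16$, and (9) gives the KL bound.

The pairs are independent under both laws. The numbers of agreeing pairs are therefore binomial, with success probabilities differing by $G_k/2$. Hoeffding's inequality at the midpoint gives $\mathrm{TV}\ge1-2e^{-dG_k^2/16}$, which implies the stated bound.

If the KL error is at most $\varepsilon$, then (8) and (9) force $h\le11\sqrt{\varepsilon/d}$ and $(1-h)^{2k}\le4\sqrt{\varepsilon/d}$. The lower bound on $k$ follows.

**Part (b).** Split time into blocks of $\tau$ writes, and let every write read the state at the start of its block. Then $q_1+q_2\le2\tau/d$ and
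$$q_2\ge\tau(\tau-1)d^{-2}(1-2/d)^{\tau-2}\ge\tau^2/(4d^2).$$
Hence $G_k\ge3\tau/(64d)$, and (9) applies.

**Part (c).** Use the representation in Appendix C.1 with $d\eta=\tau/2$, so that $h\ge\tau/(4d)$. Truncate each round at $\tau$ writes. This is an oblivious schedule with delay $\tau$. A Poisson tail bound shows that truncation affects a given round with probability at most $e^{-\tau/6}$. By part (a), the error after $k$ rounds is at least
$$1-2e^{-\tau^2/(8192d)}-ke^{-\tau/6}.\qquad∎$$

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

**Marking the updates.** Take independent uniform variables $\omega_s\in[0,1]$, independent of the process. Enlarge $\mathcal G_s$ by $\omega_s,\dots,\omega_{t-1}$. This does not change $u_s$. Call step $s$ *ordinary* if $\omega_su_s(I_s)\le8/d$, and *exceptional* otherwise. Then
$$\Pr(I_s=j,\ s\text{ ordinary}\mid\mathcal G_{s+1})=\min\{u_s(j),8/d\}.\tag{10}$$
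For $z\ge0$, we have $(z-8)_+\le z\log z-z+1$. Taking $z=d\,u_s(j)$ and summing over $j$ gives
$$\Pr(s\text{ exceptional}\mid\mathcal G_{s+1})=\sum_j(u_s(j)-8/d)_+\le\mathrm{KL}(u_s\|\mathrm{Unif}[d]).$$
The number $N_{\rm ex}$ of exceptional steps thus satisfies $\mathbb EN_{\rm ex}\le\kappa_{\sigma,t}$.

In each case we construct vectors
$$D_s=\chi_s\Gamma_s\mathbf 1_{\{I_s\}}\quad(\sigma\le s<t),\qquad U\ \text{ with }\ \|U\|^2\le L^2N_{\rm ex}.\tag{11}$$
Here $\Gamma_s$ is a $\mathcal G_{s+1}$-measurable matrix with $\|\Gamma_s\|\le L$. The indicator $\chi_s$ is $\mathcal G_s$-measurable and vanishes on exceptional steps.

**Case (i).** Let $W$ be the set of sites updated in the window, and $W_{\rm ex}$ the set updated at exceptional steps. Every view agrees with $X_t$ outside $W$. Changing one coordinate at a time gives $\operatorname{osc}(g_i)\le(J\mathbf 1_W)_i$, which proves (2).

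Take $\Gamma_s=J$, let $\chi_s$ indicate that $s$ is ordinary, and put $U=J\mathbf 1_{W_{\rm ex}}$. Since $J$ has nonnegative entries,
$$\operatorname{osc}(g_i)\le\Big(\sum_sD_s+U\Big)_i.\tag{12}$$

**Case (ii).** All sites have the same view $Y$. Put $V=2\nabla f$. Up to an additive constant, $g_i(a)=a(V_i(Y)-V_i(X_t))/2$.

By multilinearity, the Hessian at any point of $[-1,1]^d$ is a convex combination of Hessians at vertices. Hence $\|V(y)-V(x)\|^2\le L^2\,\mathrm{Ham}(x,y)$ for vertices $x,y$, where $\mathrm{Ham}$ is Hamming distance. This proves (2). Multilinearity also shows that flipping coordinate $j$ of a vertex $z$ changes $V$ by column $j$ of $-4\nabla^2f(z)\operatorname{diag}(z)$.

Call step $s$ *active* if $s\ge r(t,I_s)$ and $X_s\ne X_{s+1}$. Because the read times are deterministic, this event belongs to $\mathcal G_s$. The view $Y$ is obtained from $X_t$ by flipping $I_s$ once for each active step.

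Let $\chi_s$ indicate that $s$ is both active and ordinary. Set $Z_t=X_t$. Obtain $Z_s$ from $Z_{s+1}$ by flipping $I_s$ if $\chi_s=1$, and let $Z_s=Z_{s+1}$ otherwise. Then $\mathrm{Ham}(Y,Z_\sigma)\le N_{\rm ex}$. Take
$$\Gamma_s=-4\nabla^2f(Z_{s+1})\operatorname{diag}(Z_{s+1}),\qquad U=V(Y)-V(Z_\sigma).$$
Now (11) holds and $D_s=V(Z_s)-V(Z_{s+1})$. Up to an additive constant,
$$g_i(a)=\frac a2\Big(\sum_sD_s+U\Big)_i.\tag{13}$$

**Both cases.** Let $w_s(j)=\Pr(I_s=j,\chi_s=1\mid\mathcal G_{s+1})$, which is at most $8/d$ by (10). Then $\mathbb E[D_s|\mathcal G_{s+1}]=\Gamma_sw_s$ and $\|\Gamma_sw_s\|\le8L/\sqrt d$. Each entry of $D_s$ is at most $L$ in absolute value, and
$$\mathbb E[(D_s)_i^2|\mathcal G_{s+1}]=\sum_j(\Gamma_s)_{ij}^2w_s(j)\le8L^2/d.$$
Define
$$M=\sum_s(D_s-\Gamma_sw_s),\qquad R_i=\Big|\Big(\sum_s\Gamma_sw_s+U\Big)_i\Big|.$$
In the order $s=t-1,\dots,\sigma$, the terms of $M$ are martingale differences, and the initial field $\mathcal G_t$ is generated by $X_t$. This proves item 2 and gives $\mathbb E[M|X_t]=0$.

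Item 1 follows in case (i) from (12) and convexity of $\operatorname{osc}$. In case (ii) it follows directly from (13). Finally, $\|R\|^2\le2(8L\ell/\sqrt d)^2+2L^2N_{\rm ex}$, which gives item 3. ∎

### E.2 Proof of Lemma 2

Put $b=2L$, $\zeta=v^2+\mathbb ER^2$ and $\Delta=\operatorname{osc}(g)$. Subtracting a random constant, assume $\sum_a\nu(a)g(a)=0$. Then $\|g\|_\infty\le\Delta$ and $\|\mathbb Eg\|_\infty\le\mathbb ER$.

**Large perturbations.** Let $\psi(z)=(|z|-2b)_+^2$. Its derivative is 2-Lipschitz, and it vanishes on $[-2b,2b]$. So for $|y|\le b$,
$$\psi(z+y)\le\psi(z)+\psi'(z)y+y^2\mathbf 1\{|z|>b\}.$$
By Chebyshev's inequality, each partial sum of the martingale exceeds $b$ in absolute value with probability at most $v/b^2$. Summing over the increments gives $\mathbb E\psi(M)\le v^2/b^2$.

Let $\mathcal E=\{|M|\le3b,\ R\le1\}$. If $|M|>3b$, then $1+\Delta^2\le19\psi(M)+2R^2$. If $|M|\le3b$ and $R>1$, then $1+\Delta^2\le(3+18b^2)R^2$. Hence
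$$\mathbb E[(1+\Delta^2)\mathbf 1_{\mathcal E^c}]\le21b^2\zeta.\tag{14}$$
Convexity and (1) give
$$\mathrm{KL}(\mathbb E\nu_g\|\nu)\le\Pr(\mathcal E)\,\mathrm{KL}(\mathbb E[\nu_g|\mathcal E]\,\|\,\nu)+\tfrac18\mathbb E[\Delta^2\mathbf 1_{\mathcal E^c}].$$
The last term is $\lesssim\zeta$ by (14).

**Bounded perturbations.** On $\mathcal E$, we have $\Delta\le\Lambda:=3b+1$. If $\Pr(\mathcal E)<1/2$, the first term is at most $\Lambda^2/8\le\Lambda^2\Pr(\mathcal E^c)/4\lesssim\zeta$. So assume $\Pr(\mathcal E)\ge1/2$.

We have $|e^g-1-g|\le\Delta^2e^\Delta/2$ and $1\le\sum_a\nu(a)e^{g(a)}\le1+\Delta^2e^\Delta/2$. It follows that $\|\nu_g/\nu-1-g\|_\infty\le e^{2\Delta}\Delta^2$. On $\mathcal E$, we also have $\Delta^2\le2M^2+2R$. Therefore
$$\big\|\mathbb E[(\nu_g/\nu-1)\mathbf 1_{\mathcal E}]\big\|_\infty\le\mathbb ER+\mathbb E[\Delta\mathbf 1_{\mathcal E^c}]+2e^{2\Lambda}(v+\mathbb ER)\lesssim\sqrt\zeta,$$
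where the middle term is bounded by Cauchy–Schwarz and (14). Dividing by $\Pr(\mathcal E)$ and using $\mathrm{KL}(\mu\|\nu)\le\|\mu/\nu-1\|_\infty^2$ completes the proof. ∎

### E.3 Proof of Lemma 3

The case $\tau=0$ is immediate. Otherwise, put $\lambda=\rho/(2d)$ and
$$\Psi_t=\frac Ad\sum_{k=1}^{\tau}(1-\lambda)^{k-\tau-1}H_{t-k}\ge0.$$
Shifting the index gives
$$\Psi_{t+1}=(1-\lambda)\Psi_t+\frac Ad(1-\lambda)^{-\tau}H_t-\frac AdH_{t-\tau}.$$
Since $\lambda\tau\le1/2$, we have $(1-\lambda)^{-\tau}\le1+2\lambda\tau$. Adding (4) and using $2A\tau/d\le1$,
$$H_{t+1}+\Psi_{t+1}\le\Big(1-2\lambda+\frac{2A\tau}{d}\lambda\Big)H_t+(1-\lambda)\Psi_t+\frac{B\tau^2}{d^2}\le(1-\lambda)(H_t+\Psi_t)+\frac{B\tau^2}{d^2}.$$
Also $\Psi_0\le(2A\tau/d)H_0\le H_0$. Iterating gives $H_t\le2(1-\lambda)^tH_0+B\tau^2/(\lambda d^2)$, as claimed. ∎
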